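\documentclass[12pt,leqno]{article}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb R}

\begin{document}

\begin{center}
{\Large\bf A short proof of the maximum principle for regular variational problems with scalar argument}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small\textbf{Abstract}: Tsirlin stated optimality conditions for sliding regimes in a canonical variational problem that combines differential, integral and finite equations. We show that his theorem is false as printed, and give a short proof of a corrected version for continuous states and a convex set of parameters. His three conditions (maximum in $u$, stationarity in $x$, no first-order improvement in $a$) hold with a measure as multiplier at every regular solution. Regularity excludes one case only: that the linearized constraints sweep out a dense proper cone. Constraints of the second kind are always regular, and their multiplier is a bounded function plus finitely many atoms. The bound on the number of basic values holds when the control enters each constraint through one function. Counterexamples show that these restrictions cannot be dropped. The multipliers come from a finite net, a geometric series and the Hahn--Banach theorem.}

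\section*{1. Introduction}

After its discovery for differential equations \cite{P}, the maximum principle was proved anew for many other kinds of constraints. Tsirlin \cite{T} proposed to obtain these results from a single theorem about an averaged problem in canonical form \cite[Theorem 1]{T}.

That theorem cannot be proved as printed. Its proof replaces the continuum of linearized constraints by one weighted mean, and treats the variations that preserve this mean as feasible. In Section 3.3 we show that multipliers may fail to exist even for a well-posed problem with analytic data. The assertions about continuity and about the number of basic values also fail. We therefore prove a corrected statement, Theorem 1, and justify each restriction on the conclusions by an example.

There are three main rigorous approaches to results of this kind.
\begin{itemize}
\item One solves the state equation and differentiates its solution along packets of needle variations. In the short proof of Dmitruk and Osmolovskii for differential equations \cite{DO}, each packet gives its own multipliers, and compactness then gives common ones.
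\item One applies the Lagrange principle for smooth-convex problems \cite{IT,AMT}. Its standard form requires the state derivative to have a closed range of finite codimension. For integral equations this comes from Fredholm theory.
\item One applies Ekeland's principle to a penalty, and uses finite codimension to show that the approximate multipliers have a nonzero weak limit \cite{LY,LLZZ}.
\end{itemize}

Our proof does not solve the state equation, show that a range is closed, or take a limit of multipliers. If there are no multipliers, the first variations form a dense cone. For constraints of the second kind, an explicit variation of $x$ cancels any residual up to an error in a compact set. Finitely many elements of the dense cone nearly cancel every such error. Repeating this correction gives a feasible process better than the optimal one.

The ingredients are classical. The iteration is that of Lyusternik and Graves \cite{G}, used on convex sets by Robinson \cite{R} and by Zowe and Kurcyusz \cite{ZK}. The abstract multiplier rule, Lemma 2(b), is in substance theirs; for the obstruction to it see Kurcyusz \cite{K}. Definition 1 is a variant of the compact epi-Lipschitz property \cite{BLM}. Measures as linear control variables go back to Young and Gamkrelidze, and were applied to functional equations by Warga \cite{W}. The closest scheme we know is Magaril-Il'yaev's alternative between separation and covering for differential equations (see \cite[\S1]{DO} and \cite{MI}). The simplification here is to use the finite net inside the iteration, so that one argument replaces the implicit function theorem, Fredholm theory and the covering theorem. The proofs are in the Appendix.

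\section*{2. Extremal problems on a convex set}

Let $Z$ and $Y$ be Banach spaces. Products of spaces carry the maximum norm.

\subsection*{2.1. Thick sets and covering}

Definition 1: \textit{A set $E\subset Y$ is thick if there are a number $M>0$ and a finite set $N\subset Y$ such that $\operatorname{dist}(y,ME+N)<1/4$ whenever $\|y\|\le1$.}

\medskip\noindent
Lemma 1: \textit{Let $W$ be a closed convex subset of the closed unit ball of $Z$, with $0\in W$. Let $F:Z\to Y$ be continuously differentiable, $F(0)=0$ and $A=F'(0)$. If $AW$ is thick and the cone $\bigcup_{s>0}sAW$ is dense in $Y$, then $F(W)$ contains a ball centred at $0$.}

\subsection*{2.2. Regular solutions}

Let $z^*$ solve the problem
\begin{equation}\label{abs}
I_0(z)\to\max\ \Big/\ G(z)=0,\quad z\in D,
\end{equation}
where $D\subset Z$ is closed and convex, and $I_0:Z\to\R$ and $G:Z\to Y$ are continuously differentiable. Put
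$$
W=\{w\in D-z^*:\ \|w\|\le1\},\qquad K=\bigcup_{s>0}sG'(z^*)W .
$$

\noindent
Definition 2: \textit{The solution $z^*$ is regular if either $K=Y$ or $K$ is not dense in $Y$.}

\medskip
This definition admits degenerate constraints.

\medskip\noindent
Lemma 2: (a) \textit{If $G'(z^*)W$ is thick, then $z^*$ is regular.}

(b) \textit{If $z^*$ is regular, there are $\lambda_0\ge0$ and $\Lambda\in Y^*$, not both zero, such that $S=\lambda_0I_0+\Lambda G$ satisfies}
\begin{equation}\label{rule}
S'(z^*)(z-z^*)\le0\qquad\forall z\in D.
\end{equation}

Every failure of regularity produces a linear problem without multipliers. Indeed, let $K$ be dense and $y\notin K$. Then $(z^*,0)$ solves
$$
b\to\max\ \Big/\ G'(z^*)(z-z^*)=by,\quad z\in D,\quad b\in\R .
$$
For this problem (\ref{rule}) gives $\Lambda\le0$ on $K$. Hence $\Lambda=0$, and varying $b$ gives $\lambda_0=0$.

\section*{3. The canonical problem and its sliding regimes}

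\subsection*{3.1. The problem and its averaged form}

A \textit{process} is a triple $z=(P,x,a)$. Here $P_t$, $t\in[0,T]$, is a Borel family of probability measures on a compact set $V_u\subset\R^n$, the vector function $x(t)$ is continuous, and $a$ lies in a closed convex set $V_a\subset\R^p$. A bar denotes the mean over $u$ with respect to $P_t$. Given finitely many points $t_l\in[0,T]$, put
\begin{align}
(I_0,\dots,I_k)&=\int_0^T\overline{g_1(t,x(t),u,a)}\,dt+\sum_l g_2(t_l,x(t_l),a),\label{I}\\
J(\tau)&=\int_0^T\overline{f_1(t,x(t),u,a,\tau)}\,dt+f_2(\tau,x(\tau),a)\in\R^m,\label{J}
\end{align}
where $g_1=(g_{01},\dots,g_{k1})$. The \textit{averaged problem} is
\begin{equation}\label{prob}
I_0\to\max\ \Big/\ I_1=\dots=I_k=0,\quad J(\tau)=0\quad\forall\tau\in[0,T].
\end{equation}
For $k=0$ these are the formulas of \cite{T} with the delta functions integrated out. We allow $k>0$ in order to write isoperimetric and point constraints directly. In the \textit{original problem}, $P_t=\delta_{u(t)}$ with $u(t)$ piecewise continuous.

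We assume throughout that $f_1=f^{\rm F}+h(\tau-t)f^{\rm V}$, where $h$ is the Heaviside function with $h(0)=1$. The functions $g_1,g_2,f^{\rm F},f^{\rm V},f_2$ and their first derivatives in $(x,a)$ are jointly continuous. No derivatives in $t$ are needed.

These conventions settle three points in \cite{T}. The dependence on $\tau$ is not specified in the theorem there; ours admits both Fredholm and Volterra kernels. The set $V_a$ is not specified either; an arbitrary $V_a$ may be replaced by any closed convex subset containing the optimal parameter. Finally, the states there are called piecewise linear. Taken literally this would exclude the nonzero solutions of $\dot x=x$, so we take them to be continuous.

Problem (\ref{prob}) has the form (\ref{abs}), with $D$ the set of processes and
$$
G=(I_1,\dots,I_k,J),\qquad Y=\R^k\times C([0,T],\R^m).
$$
The space $Z$ is described in the Appendix. Regularity is understood in this sense.

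\medskip\noindent
Definition 3: \textit{The constraints are of the second kind at $z^*=(P^*,x^*,a^*)$ if the matrix $f_{2x}(t,x^*(t),a^*)$ has rank $m$ for every $t$.}

\medskip
This covers systems of differential equations and of Volterra or Fredholm equations $x_j(\tau)=\int\cdots\,dt$. Finite equations may be added if they have full rank in the remaining components of $x$. Nothing is required of $I_1,\dots,I_k$. For other constraints, regularity has to be checked separately.

\medskip\noindent
Definition 4: \textit{The control enters the constraints through $r$ functions if there is a continuous $\varphi(t,u)\in\R^r$ with the following property. For each $t,\tau$, and for $x=x^*(t)$, $a=a^*$, the integrands $g_{11},\dots,g_{k1},f_1$ are affine functions of $\varphi(t,u)$.}

\medskip
The coefficients may depend on $t$ and $\tau$. Each scalar differential equation, isoperimetric condition or linear convolution of one control needs one function, and a constraint without $u$ needs none. For such problems $r$ is the number of constraints containing $u$, as in \cite{T}.

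Following \cite{T}, we call the original problem \textit{well-posed} if its value is finite and is the limit, as $\delta\to0$, of the values obtained by weakening $G=0$ to $\|G\|\le\delta$. The next lemma is Lemma 3 of \cite{T}. We reprove it, and use it only in Section 4.

\medskip\noindent
Lemma 3: \textit{A well-posed original problem has the same value as its averaged problem.}

\subsection*{3.2. Optimality conditions}

Let $\mu=(\lambda_0,\mu_1,\dots,\mu_k)$ be a row vector and $\lambda$ a row of $m$ finite signed measures on $[0,T]$. Put
$$
H(t,x,u,a)=\mu g_1(t,x,u,a)+\int\lambda(d\tau)f_1(t,x,u,a,\tau).
$$
By Fubini's theorem, the Lagrange functional $S=\lambda_0I_0+\sum_i\mu_iI_i+\int\lambda(d\tau)J(\tau)$ equals
\begin{equation}\label{S}
S=\int_0^T\overline H\,dt+\sum_l\mu g_2(t_l,x(t_l),a)+\int\lambda(dt)f_2(t,x(t),a).
\end{equation}
This is the functional $\int R\,dt$ of \cite{T}, and $H$ is the part of $R$ that contains $u$.

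\medskip\noindent
\textbf{Theorem 1 (optimality conditions for sliding regimes).} \textit{Under the assumptions of Section 3.1, let $z^*=(P^*,x^*,a^*)$ solve (\ref{prob}).}

1. \textit{If the control enters the constraints through $r$ functions, there is a solution with the same $x^*$ and $a^*$ and with}
\begin{equation}\label{atoms}
P_t=\sum_{\nu=0}^r\gamma_\nu(t)\delta_{u^\nu(t)},\qquad\gamma_\nu\ge0,\quad\sum_{\nu=0}^r\gamma_\nu=1,
\end{equation}
\textit{where the weights $\gamma_\nu$ and the basic values $u^\nu$ are Borel functions.}

2. \textit{If $z^*$ is regular, there is a pair $(\mu,\lambda)\ne0$ with $\lambda_0\ge0$ such that, at $z^*$,}
\begin{gather}
S_a\,(a-a^*)\le0\qquad\forall a\in V_a,\label{ca}\\
\overline{H_x}\,dt+\sum_l\mu g_{2x}\,\delta_{t_l}+\lambda(dt)f_{2x}=0,\label{cx}\\
P_t^*\Bigl(\arg\max_{u\in V_u}H(t,x^*(t),u,a^*)\Bigr)=1\quad\mbox{\textit{for almost all }}t.\label{cu}
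\end{gather}

3. \textit{If the constraints are of the second kind, then $z^*$ is regular, and $\lambda$ consists of a bounded density and of atoms at the points $t_l$. The density is continuous at every $t\notin\{t_l\}$ at which $t\mapsto P^*_t$ is weakly continuous.}

\medskip
The equality of measures (\ref{cx}) is the condition $\partial R/\partial x=0$. For a solution of the form (\ref{atoms}), condition (\ref{cu}) says that every basic value of positive weight maximizes $R$. If there are no points $t_l$ and the functions $\gamma_\nu,u^\nu$ are continuous, part 3 gives a continuous multiplier, as asserted in \cite{T}.

\subsection*{3.3. Why the corrections are needed}

Theorem 1 of \cite{T} has $k=0$ and assumes nothing like Definitions 2--4. It asserts (\ref{atoms}) with $r=m$ and piecewise continuous weights, and (\ref{ca})--(\ref{cu}) with a continuous function $\lambda$. One cannot require (\ref{atoms}) of every solution, since $P$ is arbitrary when the data do not depend on $u$. The following examples show the more serious failures.

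In all of them $T=1$, $m=1$, $k=0$ and $x^*=0$, so they apply to piecewise linear states too. We use one fact: if a compactly supported signed measure $\sigma$ satisfies $\int e^{\tau s}\sigma(ds)=0$ for $\tau\in[0,1]$, then all its moments vanish, and so $\sigma=0$.

\medskip
\textit{Example 1: there may be no multipliers.} Let $V_a=\R$ and consider
$$
\int_0^1(a-a^2-x^2)\,dt\to\max\ \Big/\ \int_0^1\bigl(e^{t\tau}x(t)-ae^{2\tau}\bigr)dt=0 .
$$
The constraint forces $x(t)\,dt-a\delta_2=0$, so the only feasible point is $x=0$, $a=0$. Condition (\ref{cx}) reads $\int e^{t\tau}\lambda(d\tau)=0$, whence $\lambda=0$. Then (\ref{ca}) gives $\lambda_0=0$.

This problem is well-posed. Along any sequence with $I_0\ge0$ and $\|G\|\to0$, the pairs $(x,a)$ are bounded in $L^2\times\R$. Their weak limit points satisfy the constraint. Hence $a\to0$, while $I_0\le a$.

\medskip
\textit{Example 2: $m$ does not bound the number of basic values.} Let $V_u=\{0,1,\dots,q-1\}$ with $q\ge3$, and maximize $-\int_0^1x^2dt$ subject to
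$$
x(\tau)=\int_0^1\overline{e^{\tau(t+u)}}\,dt-\frac1q\int_0^qe^{\tau s}ds .
$$
The right side is $\int_0^qe^{\tau s}(\rho(s)-1/q)\,ds$, where $\rho(t+j)=P_t\{j\}$ for $0\le t<1$. Thus a feasible process is optimal exactly when $P_t$ is uniform on all $q$ points for almost all $t$.

\medskip
\textit{Example 3: the multiplier may have jumps and atoms.} Let $V_u=[-1,1]$, and maximize $\int_0^1(t-\frac12+x)\overline u\,dt+x(1)$ subject to $x(\tau)=0$. The optimal control is $u^*(t)=\operatorname{sign}(t-\frac12)$. Condition (\ref{cx}) gives $\lambda=-\lambda_0(u^*dt+\delta_1)$, and nontriviality forces $\lambda_0>0$.

\medskip
\textit{Example 4: the weights need not be piecewise continuous.} Let $V_u=\{-1,1,2\}$ and $s(t)=t^3\sin(1/t)$, $s(0)=0$. Put
$$
c(t,-1)=0,\qquad c(t,1)=\max(s,0)^2,\qquad c(t,2)=\min(s,0)^2 .
$$
Maximize $-\int_0^1(x^2+\overline c)\,dt$ subject to $x(\tau)=\int_0^\tau\overline u\,dt$. The maximum $0$ is attained exactly when $\overline u=\overline c=0$ almost everywhere. The two weights must then be $\frac23,\frac13$ where $s>0$, and $\frac12,\frac12$ where $s<0$. They jump infinitely often.

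\section*{4. Maximum principle for the original problem}

\subsection*{4.1. Ordinary controls}

By Lemma 3, a solution of a well-posed original problem also solves the averaged problem. Theorem 1 therefore gives the following.

\medskip\noindent
\textbf{Statement} (corollary of Theorem 1). \textit{Let $(u^*,x^*,a^*)$ solve a well-posed original problem. Suppose that $(\delta_{u^*},x^*,a^*)$ is regular, as it is when the constraints are of the second kind. Then there is $(\mu,\lambda)\ne0$ with $\lambda_0\ge0$ such that (\ref{ca}) and (\ref{cx}) hold and, for almost all $t$,}
$$
H(t,x^*(t),u^*(t),a^*)=\max_{u\in V_u}H(t,x^*(t),u,a^*).
$$

\subsection*{4.2. Examples}

The conditions below hold for solutions of the averaged problem, and hence for solutions of a well-posed original problem.

\medskip
\textbf{Pontryagin's conditions.} Let $J(\tau)=x(\tau)-x_0-\int_0^\tau\overline{f(t,x,u)}\,dt$, with the single point $t_1=T$. The constraints are of the second kind. Put $\psi(t)=-\lambda([t,T])$. Then $H=\mu g_1+\psi f$, and integrating (\ref{cx}) over $[t,T]$ gives
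$$
\psi(t)=\mu g_{2x}+\int_t^T\overline{H_x}\,ds .
$$
This is the adjoint equation together with the transversality condition. Moreover $\mu\ne0$, since otherwise this linear equation would give $\psi=0$ and $\lambda=0$.

\medskip
\textbf{Butkovskii's conditions.} Let $J(\tau)=\int_0^T\overline{f_1}\,dt-x(\tau)$, with no points $t_l$. Then $\lambda$ is a bounded function, and (\ref{cx}) becomes $\lambda(t)=\overline{H_x}$. Neither the integral equation nor its linearization has to be uniquely solvable.

\medskip
\textbf{Inequalities and the maximin criterion.} To constraints of the second kind add a scalar inequality $\Gamma(\tau)\ge0$, where $\Gamma$ has the form (\ref{J}) and satisfies no rank condition. Write it as $\Gamma-\zeta=0$, and include the continuous function $\zeta\ge0$ in the process. In Step 3 of the proof of Theorem 1, accompany the variation $w$ by
$$
\delta\zeta=\Gamma'(z^*)w-y_\Gamma+M_1\ge0,\qquad M_1=M\|\Gamma'(z^*)\|+1,
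$$
where $y_\Gamma$ is the new component of the target. These variations are bounded, and the new component of the error is the constant $M_1$. So thickness is preserved.

Lemma 2 and Step 2 now give (\ref{ca})--(\ref{cu}), with $\Gamma$ counted as a component of $J$. Varying $\zeta$ shows that its multiplier is a nonnegative measure carried by $\{\tau:\Gamma(\tau)=0\}$. The criterion $\min_tf_0(t,x(t))$ is handled by maximizing a new parameter $b$ subject to $f_0-b\ge0$.

\begin{flushright}
{\bf APPENDIX}
\end{flushright}

\textbf{Proof of Lemma 1.} Take $M$ and $N$ from Definition 1. Since $W$ is convex and contains $0$, the sets $sW$ increase with $s$, and $sW+s'W=(s+s')W$. By density, there is one $M'$ such that every point of the finite set $N$ lies within $1/4$ of $M'AW$. With $L=M+M'$ we obtain
\begin{equation}\label{half}
\operatorname{dist}(y,LAW)<1/2\qquad\mbox{whenever }\|y\|\le1 .
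\end{equation}

Choose $\varepsilon>0$ so that $4L\varepsilon\le1$ and $\|F'(w)-A\|\le1/(4L)$ for $\|w\|\le4L\varepsilon$. Put $\varepsilon_i=(3/4)^i\varepsilon$, so that $\sum_{i\ge0}\varepsilon_i=4\varepsilon$.

Let $\|y\|\le\varepsilon$ and $w_0=0$. Suppose $w_i$ has been constructed with $\|y-F(w_i)\|\le\varepsilon_i$. By (\ref{half}) there is $d_i\in\varepsilon_iLW$ such that
$$
\|y-F(w_i)-Ad_i\|\le\varepsilon_i/2 .
$$
Put $w_{i+1}=w_i+d_i$. Then $w_{i+1}=d_0+\dots+d_i\in4\varepsilon LW\subset W$, and the mean value inequality gives
$$
\|y-F(w_{i+1})\|\le\frac{\varepsilon_i}2+\frac{\|d_i\|}{4L}\le\varepsilon_{i+1}.
$$
Since $\|d_i\|\le L\varepsilon_i$, the points $w_i$ converge to some $w\in W$, and $F(w)=y$. \hfill$\square$

\medskip
\textbf{Proof of Lemma 2.} Write $G'$ and $I_0'$ for the derivatives at $z^*$.

(a) If $K$ is dense, Lemma 1 applied to the linear map $G'$ gives $K=Y$.

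(b) By the Hahn--Banach theorem, a convex cone that is not dense admits a nonzero continuous linear functional that is nonpositive on it. If $K$ is not dense, take this functional as $\Lambda$, with $\lambda_0=0$. If $K=Y$, Baire's theorem shows that the closure of some $MG'W$ contains a ball of radius $1$, with centre $y_0$ say. Then $G'W$ is thick, with $N=\{-y_0\}$.

It remains to treat the case where $G'W$ is thick. Consider on $\widetilde W=W\times[0,1]$ the map
$$
F(w,s)=\bigl(I_0(z^*+w)-I_0(z^*)-s,\ G(z^*+w)\bigr)\in\R\times Y .
$$
The set $F'(0)\widetilde W$ is thick as well. Indeed, the numbers $\beta-MI_0'w$ with $|\beta|\le1$ and $w\in W$ lie in a bounded interval, so we may replace $N$ by its product with a fine finite grid in that interval.

Since $z^*$ is optimal, $F(\widetilde W)$ contains no point $(\varepsilon,0)$ with $\varepsilon>0$. By Lemma 1, the cone generated by $F'(0)\widetilde W$ is not dense. Hence there is $(\lambda_0,\Lambda)\ne0$ with
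$$
\lambda_0(I_0'w-s)+\Lambda G'w\le0\qquad\forall(w,s)\in\widetilde W .
$$
Taking $w=0$ gives $\lambda_0\ge0$. Taking $s=0$ gives (\ref{rule}), because every $z-z^*$ with $z\in D$ is a positive multiple of a point of $W$. \hfill$\square$

\medskip
\textbf{Proof of Theorem 1.}

\textit{Step 1: the space.} Let $Z$ consist of the triples $(P,x,a)$ in which $P$ is a bounded Borel family of signed measures on $V_u$, $x$ is continuous and $a\in\R^p$. Use the norm $\sup_t\|P_t\|$ for $P$, where $\|P_t\|$ is the total variation, and the uniform norm for $x$. Then $Z$ is a Banach space, and the processes form a closed convex set $D$.

Substituting $(x(\cdot),a)$ into any of $g_1,g_2,f^{\rm F},f^{\rm V},f_2$ is a continuously differentiable operation in the uniform norm, since their derivatives are uniformly continuous on compact sets. Integrating the result against $P_t(du)\,dt$, over $[0,T]$ or over $[0,\tau]$, is a bounded bilinear operation whose values are continuous in $\tau$. So $I_0$ and $G$ are continuously differentiable.

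\smallskip
\textit{Step 2: proof of part 2.} Apply Lemma 2(b). By the Riesz representation theorem, $(\lambda_0,\Lambda)$ is a pair $(\mu,\lambda)$, and $S$ is given by (\ref{S}). Varying only $a$ in (\ref{rule}) gives (\ref{ca}). Varying only $x$, which is unconstrained, shows that the measure in (\ref{cx}) annihilates every continuous function. It is therefore zero.

Write $H(t,u)$ for $H(t,x^*(t),u,a^*)$, and $\overline H(t)$ for its mean under $P_t^*$. Fix $v\in V_u$, and replace $P_t^*$ by $\delta_v$ on the set $E=\{t:H(t,v)>\overline H(t)\}$. Since $S$ is affine in $P$, (\ref{rule}) gives
$$
\int_E\bigl(H(t,v)-\overline H(t)\bigr)dt\le0,
$$
so $E$ is a null set. Let $v$ run through a countable dense subset of $V_u$. By continuity in $u$, we get $\max_uH(t,u)\le\overline H(t)$ for almost all $t$. This is (\ref{cu}).

\smallskip
\textit{Step 3: proof of part 3.} Along $z^*$ the matrix $f_{2x}$ has the continuous right inverse $B(t)=f_{2x}^\top(f_{2x}f_{2x}^\top)^{-1}$. Let $M=\max_t\|B(t)\|$. Given a target $(c,y)$ in the unit ball of $Y$, take $w=(0,By,0)\in MW$. The error $(c,y)-G'(z^*)w$ has a bounded component in $\R^k$, and its other component is
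$$
\tau\mapsto-\int_0^T\overline{f_{1x}(t,x^*(t),u,a^*,\tau)}\,B(t)y(t)\,dt .
$$
These functions are uniformly bounded and equicontinuous, because $f_x^{\rm F}$ and $f_x^{\rm V}$ are bounded and uniformly continuous along $z^*$. By the Arzel\`a--Ascoli theorem, all the errors lie within $1/5$ of a finite set $N$. Thus $G'(z^*)W$ is thick, and $z^*$ is regular by Lemma 2(a). In this case Lemma 2(b) does not need Baire's theorem.

Multiplying (\ref{cx}) on the right by $B$ gives
$$
\lambda(dt)=-\overline{H_x}\,B(t)\,dt-\sum_l\mu g_{2x}B(t_l)\,\delta_{t_l},
$$
and $H_x$ is bounded. Along $z^*$, the function $H_x$ is continuous in $u$. It is also continuous in $t$, uniformly in $u$, at each $t$ that is not an atom of $\lambda$, because its Volterra term is $\int_{[t,T]}\lambda(d\tau)f^{\rm V}_x$. Hence $\overline{H_x}$ is continuous at each $t\notin\{t_l\}$ at which $P^*$ is weakly continuous.

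\smallskip
\textit{Step 4: proof of part 1.} As in \cite{T}, we use Carath\'eodory's theorem. Fix $x^*$ and $a^*$. For each $t$, the $P_t^*$-mean $(\overline{g_{01}},\overline\varphi)$ lies in the convex hull of the compact set
$$
Q_t=\{(g_{01}(t,u),\varphi(t,u)):u\in V_u\}\subset\R^{1+r}.
$$
Increase its first coordinate as far as the hull allows. The resulting point lies in a supporting hyperplane, and so in the convex hull of the part of $Q_t$ in that hyperplane. The hyperplane has dimension $r$, so $r+1$ points suffice. Thus there are weights $\gamma_\nu$ and points $u^\nu$ with
\begin{equation}\label{sel}
\sum_{\nu=0}^r\gamma_\nu\varphi(t,u^\nu)=\overline\varphi,\qquad
\sum_{\nu=0}^r\gamma_\nu g_{01}(t,u^\nu)\ge\overline{g_{01}} .
\end{equation}

To choose them measurably we use Filippov's lemma \cite[Theorem 18.17]{AB}. It states that if $\Omega$ is a compact metric space, and a real function $\Phi(t,\omega)$ is Borel in $t$, continuous in $\omega\in\Omega$ and has a zero for each $t$, then $\Phi(t,\omega(t))=0$ for some Borel function $\omega(t)$. Take $\omega=(\gamma_\nu,u^\nu)_{\nu=0}^r$, and let $\Phi$ be the sum of the violations of the two relations (\ref{sel}).

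By Definition 4, the first relation preserves all the constraints. By the second, the criterion does not decrease. \hfill$\square$

\medskip
\textbf{Proof of Lemma 3.} Let $(P,x,a)$ be feasible in (\ref{prob}). Partition $[0,T]$ into intervals $\Delta$, and $V_u$ into nonempty Borel sets $V_j$, all finite in number and of diameter at most $\eta$. Choose $v_j\in V_j$. Split each $\Delta$ into subintervals of lengths $\int_\Delta P_t(V_j)\,dt$, and put $u(t)=v_j$ on the $j$-th of them.

The measures $P_t(du)\,dt$ and $\delta_{u(t)}(du)\,dt$ give the same mass to every $\Delta\times V_j$. By uniform continuity, the values of $I_0$ and $G$ at $(\delta_u,x,a)$ tend to their values at $(P,x,a)$ as $\eta\to0$. The convergence is uniform in $\tau$, since the jump of $h$ affects only the interval containing $\tau$ and contributes $O(\eta)$. By well-posedness, $I_0(P,x,a)$ is at most the value of the original problem. The opposite inequality between the two values holds because ordinary controls are admitted in (\ref{prob}). \hfill$\square$

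\end{document}
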